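# On the Existence of Primitive Feasible Bases

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In his 1967 essay *On the Computation of Equilibrium Prices* [13], Herbert Scarf reduced the approximation of a competitive equilibrium to a finite problem. Each vector in a list of prices is attached to a column of a matrix $B$, which begins with a unit matrix of slack columns. His main theorem says that if $w\ge 0$ and the nonnegative solutions of $Bx=w$ are bounded, then one of these solutions uses only the columns of a *primitive set*, a set of prices with no listed price in its interior. This paper proves the theorem by a short induction on the length of the list.

Scarf's argument, which goes back to [12] and to Lemke and Howson [8], rests on a replacement lemma: a vector removed from a primitive set has exactly one substitute, apart from an exceptional case in which it has none. The lemma requires that ties between coordinates be broken, and its proof, for which the essay refers to [14], is an analysis of cases. One must then find a starting position, alternate replacements with the pivot steps of linear programming, and show that the resulting path ends at a solution.

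Later direct proofs have kept the replacement lemma. Ivanov [4], developing ideas of Kuhn [7], uses chains modulo 2 in place of the path, but obtains their boundaries from that lemma (his Theorem 2.6). For the special case in which the columns are unit vectors, a version of it also underlies the proof of Petri and Voorneveld [10] and the recent formalization by Lyu and Li [9]. Other treatments pass through a second theorem of comparable depth. Király and Pap [5] use Sperner's lemma, and Edmonds, Gaubert, and Gurvich [3] realize Scarf's algorithm as an instance of the Lemke–Howson algorithm.

The proof given here has no replacement lemma, no breaking of ties among prices, and no path, and it quotes no other existence theorem. We begin with the set of slack indices and introduce the prices one at a time. Each set having the new price in its interior is split into pieces, and duplicate pieces are cancelled in pairs. Any piece that still has the new price in its interior turns out to be produced an even number of times, so it disappears. Meanwhile the number of feasible bases stays odd. From Scarf's argument we retain only the ordinary pivot step and a perturbation of $w$, both of which are justified below.

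The ingredients have a history. Inserting a point and cancelling duplicated faces is the Bowyer–Watson method for Delaunay triangulations [2, 15]. Przybylski, Gandibleux, and Ehrgott [11], and Klamroth, Lacour, and Vanderpooten [6], use insertion and splitting to compute "local upper bounds," which are essentially the corners of primitive sets. They discard unwanted pieces by comparing coordinates. The fact that an interior point may be added or removed without moving a corner is familiar from the study of monomial ideals [1]. Counting feasible bases modulo 2 over a family with a prescribed boundary is the point of view of [4], which is the closest earlier proof. What I believe to be new is the observation that insertion with cancellation yields such a family of primitive sets directly, and so makes the replacement lemma unnecessary.

Sections 2 and 3 give the assumptions and the statement. The proof occupies Section 4, and Section 5 illustrates it.

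## 2. Setting the Stage for the Proof

Let $k\ge n\ge 1$ and $N=\{1,\dots,n\}$. We write $S+p$ and $S-p$ for $S\cup\{p\}$ and $S\setminus\{p\}$. The data are vectors $\pi^1,\dots,\pi^k$ in $\mathbb R^n$, a real $n\times k$ matrix $B$, and a vector $w$ in $\mathbb R^n$. They are subject to two assumptions.

**Slack Assumption.** For each $i\in N$ and each $l\in N-i$,

$$\pi_i^j\le \pi_i^l\qquad\text{whenever } j=i \text{ or } j>n .$$

In [13] the vectors $\pi^{n+1},\dots,\pi^k$ lie on the unit simplex. For $l\le n$, the vector $\pi^l$ has $l$th coordinate zero and all other coordinates equal to a number $M_l>1$. The assumption therefore holds there. Scarf also requires that the prices have no tied or zero coordinates, but we shall not need this.

**Boundedness Assumption.** The first $n$ columns of $B$ form the unit matrix, $w\ge 0$, and the set $\{x\ge 0: Bx=w\}$ is bounded.

Let us confirm that this covers the matrix of Scarf's economic model. There each column of $B$, the slack columns included, is either the negative of a column of the technology matrix $A$ or a nonnegative vector of demands $\xi(\pi^j)$. The demand vectors are nonzero, because $w>0$ in that model and Walras's law gives $\pi^j\cdot\xi(\pi^j)=\pi^j\cdot w>0$. If $x\ge0$ and $Bx=w$, collect the weights of the activity columns into a vector $z\ge 0$. Then

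$$Az+w=\sum_j x_j\,\xi(\pi^j)\ge 0,$$

where the sum is over the demand columns. The model assumes that the vectors $z\ge0$ with $Az+w\ge 0$ form a bounded set. This bounds the weights of the activity columns, and the displayed equation then bounds the remaining weights.

We shall use boundedness only through the following consequence:

$$d\ge 0\ \text{ and }\ Bd=0\quad\text{imply}\quad d=0. \tag{1}$$

Indeed, for such a $d$ the vector $(w,0,\dots,0)+td$ is a nonnegative solution for every $t\ge 0$.

## 3. The Main Theorem

It is convenient to refer to vectors and columns by their indices.

**Definition.** An index $p$ is *interior* to a set $S\subseteq\{1,\dots,k\}$ if for each coordinate $i$ there is an $s\in S$ with $\pi_i^s<\pi_i^p$. The index $p$ may itself belong to $S$. A set of $n$ indices is *primitive* if none of $1,\dots,k$ is interior to it.

For Scarf's list this is his definition. A price $\pi^p$ is interior to the subsimplex generated by $S$ when $\pi^p_i>\min_{s\in S}\pi^s_i$ for all $i$. His first $n$ vectors, each of which has a zero coordinate, never satisfy these inequalities.

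**Theorem (Scarf).** *Under the slack and boundedness assumptions, there are a primitive set $S$ and a vector $x\ge0$ such that $Bx=w$ and $x_j=0$ for all $j\notin S$.*

## 4. The Construction

We need three remarks about interior indices.

(a) *If $p$ is interior to $S$, it is interior to every set containing $S-p$.* An index $s$ with $\pi_i^s<\pi_i^p$ cannot be $p$ itself.

(b) *If $p$ is interior to $S$ and $q$ is interior to $S+p$, then $q$ is interior to $S$.* Whenever $\pi_i^p<\pi_i^q$, some $s\in S$ has $\pi_i^s<\pi_i^p<\pi_i^q$.

(c) *No $i\in N$ is interior to $N$, and no $p>n$ is interior to a set $N-i$ with $i\in N$.* Both statements follow from the slack assumption in coordinate $i$.

A set $S$ of $n$ indices is a *feasible basis* for a vector $v$ if the corresponding columns form an invertible matrix $B_S$ and $B_S^{-1}v\ge0$. Call $v$ *generic* if it is not a linear combination of fewer than $n$ columns of $B$. The following lemma is the usual pivot step of linear programming.

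**Lemma.** *If $B$ satisfies* (1) *and $v$ is generic, then a set of $n+1$ indices contains either no feasible basis for $v$ or exactly two.*

*Proof.* Suppose the set is $T=S+p$, where $S$ is a feasible basis. For each real $t$, the equations $Bx=v$ have exactly one solution $x(t)$ that vanishes outside $T$ and has $x_p=t$. It is an affine function of $t$. Since $v$ is generic, at most one coordinate of $x(t)$ in $T$ is zero. In particular, $x(0)$ is positive on $S$. The values of $t$ with $x(t)\ge0$ therefore form an interval $[0,t^*]$ with $t^*>0$. Here $t^*$ is finite, since otherwise $d=x(1)-x(0)$ would contradict (1).

At $t^*$ exactly one coordinate $s\in S$ vanishes. The columns of $T-s$ are independent because $v$ is generic, so $T-s$ is a second feasible basis. There is no third, because for $0<t<t^*$ all coordinates in $T$ are positive. ∎

We prove the theorem in the sharper form that Scarf also gives.

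**Theorem (Restatement).** *Under the slack and boundedness assumptions, some primitive set is a feasible basis for $w$.*

*Proof.* For $p=n,\dots,k$ we construct a family $F_p$ of $n$-element subsets of $\{1,\dots,p\}$. Let $F_n=\{N\}$, and obtain $F_p$ from $F_{p-1}$ by this rule:

> Replace each member $S$ to which $p$ is interior by its $n$ *pieces* $S-s+p$, where $s\in S$. Then cancel identical sets in pairs.

Fix a generic vector $v>0$. We show by induction on $p$ that:

1. An odd number of members of $F_p$ are feasible bases for $v$.
2. Every set $R$ of $n-1$ indices with $R\not\subseteq N$ is contained in an even number of members of $F_p$, possibly none.
3. No index $q\le p$ is interior to a member of $F_p$.

For $p=n$ the first two assertions are evident, and the third is part of (c). Let $p>n$.

A set $S$ and its pieces are precisely the $n$-element subsets of $S+p$. Of these subsets, none or two are feasible bases, by the lemma, and none or two contain a given $R$. Replacing $S$ by its pieces therefore preserves the parity of both counts, and so does cancelling a pair. This proves assertions 1 and 2.

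Assertion 3 holds for the members that were not replaced. Consider then a piece $R+p$, where $R=S-s$. An index $q<p$ interior to this piece would be interior to $S+p$ by (a), and hence to $S$ by (b), contrary to the induction hypothesis. Suppose finally that $p$ is interior to $R+p$. By (a), it is interior to every set containing $R$. Thus *every* member of $F_{p-1}$ containing $R$ is replaced. Each of them yields one copy of $R+p$, and no other member yields any. Also $p$ is interior to $R$ itself, so $R\not\subseteq N$ by (c). By assertion 2 for $F_{p-1}$, the number of copies is even, and all of them are cancelled. This completes the induction.

By assertions 1 and 3 for $p=k$, every generic $v>0$ has a primitive feasible basis. The vectors that are not generic lie in finitely many proper subspaces, so $w$ is the limit of a sequence of generic vectors $v>0$. Some one primitive set $S$ is a feasible basis for infinitely many terms of the sequence. Passing to the limit in $B_S^{-1}v\ge0$ gives $B_S^{-1}w\ge0$. ∎

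The theorem of Section 3 follows on taking $x=B_S^{-1}w$ on $S$ and $x=0$ elsewhere.

## 5. Some Examples

In both examples the first $n$ vectors are those chosen by Scarf.

Take two commodities and a list of distinct positive prices. Arrange the indices by their first coordinates, so that 1 comes first and 2 comes last. An index is interior to a pair exactly when it lies between the two members. Each step cuts one interval in two, nothing is cancelled, and $F_k$ consists of the pairs of neighbors.

Cancellation appears with three commodities. Let

$$\pi^4=(0.3,\,0.3,\,0.4),\qquad \pi^5=(0.1,\,0.4,\,0.5),$$

$$B=\begin{bmatrix}1&0&0&1&1\\0&1&0&1&1\\0&0&1&1&2\end{bmatrix},\qquad w=\begin{bmatrix}5\\2\\3\end{bmatrix}.$$

This $w$ is generic. Write $134$ for $\{1,3,4\}$, and so on. Introducing $\pi^4$ splits $123$ into the three sets on the left of the following table. The last column shows the effect of introducing $\pi^5$. Feasible bases are in bold type.

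| Member of $F_4$ | Coordinate minima | Is 5 interior? | Result before cancellation |
|---|---|---|---|
| 234 | $(0.3,\,0,\,0)$ | no | 234 |
| **134** | $(0,\,0.3,\,0)$ | yes | 345, **145**, 135 |
| 124 | $(0,\,0,\,0.4)$ | yes | 245, **145**, **125** |

The piece $145$ has coordinate minima $(0,\,0.3,\,0.4)$, so 5 is still interior to it. As the proof predicts, it occurs an even number of times and is cancelled. The five surviving sets are primitive, and one of them, $125$, is a feasible basis, with

$$x=(3.5,\ 0.5,\ 0,\ 0,\ 1.5).$$

This example also shows why the construction carries a whole family along. Merely pivoting each interior price into the current basis leads from $123$ to $134$ to $145$, which is not primitive. The solution comes from splitting the infeasible set $124$.

The family $F_k$ depends only on the prices, so it contains a solution for every $B$ and $w$ that satisfy the boundedness assumption. Building it and testing its members is a finite algorithm. It does, however, examine every price in the list, and for numerical work on a fine grid Scarf's pivoting method remains the one to use. The gain here lies in the proof of the theorem.
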